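# A Short Proof of the Representer Theorem for Second-Order Particle Dynamics via One Covariance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Kulick and Tang learn the two interaction kernels of a second-order particle system from independent Gaussian process priors. Their Representer theorem identifies the posterior mean with a kernel ridge regression estimator and expands it over the observed pairwise distances. We derive this theorem from one covariance identity, which shows that the posterior mean satisfies the optimality equation of the ridge problem. Neither estimator has to be computed in order to identify them. The argument also corrects the stated coefficient formula, which can fail when the two regularization constants differ. We add a short proof of their coercivity theorem, with the same constant and without compact support.

## 1. Introduction

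Many models of flocking and milling describe each agent as responding to the relative positions and velocities of the others. For $N\ge2$ agents with positions $x_i\in\mathbb R^d$ and velocities $v_i=\dot x_i$, the system analyzed by Feng, Kulick and Tang [1, Section 3] is

$$
\ddot x_i=[\mathbf f_\phi(Y)]_i:=\frac1N\sum_{j=1}^N\Big[\phi^E(|x_j-x_i|)(x_j-x_i)+\phi^A(|x_j-x_i|)(v_j-v_i)\Big]. \tag{1.1}
$$

Here $Y=(x_i,v_i)_{i=1}^N$ is the state, and $\phi=(\phi^E,\phi^A)$ consists of an energy kernel and an alignment kernel.

### 1.1. The kernel learning problem

Suppose that states and noisy accelerations are recorded along $M$ trajectories, at $L$ times each. One can estimate $\phi$ by its posterior mean under Gaussian process (GP) priors. One can also minimize a penalized squared error over a product of reproducing kernel Hilbert spaces (RKHSs). The main theorem of [1], the Representer theorem, says that the two estimators agree for suitably scaled priors, and gives a finite expansion for them.

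### 1.2. A proof by one covariance identity

Our starting point is that each kernel value $\phi^E(r)$ or $\phi^A(r)$ has the same covariance with the data as an explicit linear function of the *noise*. The two therefore have the same posterior mean. The posterior mean of the noise is the residual of the fit, so this equality expresses the estimator through its own residual. The resulting equation is the optimality condition of ridge regression.

- We use this observation to prove the Representer theorem for all positive regularization constants, allowing singular Gram matrices and repeated distances (Theorem 3.2).
- We obtain the correct coefficients and show by an example that the formula in [1] needs this correction (Section 4).
- We prove the coercivity theorem of [1] by symmetry alone (Theorem 3.4).

No result of [1] is used in the proofs.

### 1.3. Relevant works

The correspondence between Gaussian posterior means and penalized least squares is due to Kimeldorf and Wahba [2, 3]. Gu and Wahba [4] treat several components with separate smoothing parameters. In abstract form, Theorem 3.2 belongs to this classical theory. Its single-kernel version for particle systems is in [5].

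The proof in [1, Appendix D] computes a sampling operator, its adjoint and their product. It uses spectral theory to place the minimizer in a finite-dimensional space, treats a coupled system for the $2MLN^2$ coefficients, and compares the answer with the Gaussian conditioning formula. We know of three shorter arguments for the classical correspondence.

1. Reduce the minimization to a finite span, solve it there, and compare with the conditioning formula [6, Section III], [7, Section 6.5].
2. Solve the normal equation in the RKHS, apply the operator identity $(B^*B+I)^{-1}B^*=B^*(BB^*+I)^{-1}$, and make the same comparison.
3. Reduce both problems to finite dimensions and read the minimizer from the posterior density. Recent accounts of this calculation are [8, Section 7.3] and [9, Section 2]. The latter splits off a process independent of the data by inverting the Gram matrix.

Each argument first solves or reduces the two problems separately. The proof below removes that stage. It uses no projection onto a finite span, no inverse operator on the RKHS, no conditioning formula and no separate existence argument. One matrix is inverted at the end, only because the theorem asks for explicit coefficients.

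The ingredients are not new. Comparing covariances with the data is the orthogonality principle of linear estimation, and expanding a quadratic about a stationary point is standard. Identity (A.2) is the Gaussian-likelihood case of the parametrization of Csató and Opper [10, Lemma 1], which they obtain by integration by parts. Our contribution is to obtain it from a covariance with the noise and to make it carry the whole proof.

For coercivity, [1, Appendix C] uses products of positive definite functions. Wang, Seroussi and Lu [11, Lemma 2.8] use conditional independence in the single-kernel case. We use the same expansion of the square as these papers. To handle the off-diagonal terms, we borrow the classical argument that an infinite exchangeable sequence cannot be negatively correlated [12, Section 1].

### 1.4. Notation and preliminaries

**Notation.** The index $s$ ranges over $\{E,A\}$, and $n=MLN$. We write $a\cdot b$ and $|a|$ for the unnormalized Euclidean inner product and norm.

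**Preliminaries on GPs.** The notation $\psi\sim\mathcal{GP}(0,K)$ means that any finitely many values of $\psi$ are jointly Gaussian and centered, with $\mathbb E[\psi(r)\psi(r')]=K(r,r')$. We use one fact about Gaussian vectors: if $(\xi,Z)$ is centered and jointly Gaussian and $\mathbb E[\xi Z]=0$, then $\xi$ is independent of $Z$. In particular, $\mathbb E[\xi\mid Z]=0$.

**Preliminaries on RKHSs.** The RKHS $\mathcal H_K$ of a symmetric positive semidefinite kernel $K$ contains the functions $K_r=K(r,\cdot)$. It has the reproducing property $\langle K_r,h\rangle_{\mathcal H_K}=h(r)$ for all $h\in\mathcal H_K$.

## 2. Methodology

We recall the estimator of [1] in a notation suited to the proof.

### 2.1. The sampled force field

As in [1], the observed states $Y^{(m,l)}$ are treated as fixed inputs. A vector in $\mathbb R^{dn}$ has one block in $\mathbb R^d$ for each triple $(m,l,i)$. For each $p=(m,l,i,j)$, put

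$$r_p=\big|x_j^{(m,l)}-x_i^{(m,l)}\big|.$$

Let $u_p^E,u_p^A\in\mathbb R^{dn}$ vanish outside block $(m,l,i)$, and in that block equal

$$\tfrac1N\big(x_j^{(m,l)}-x_i^{(m,l)}\big)\qquad\text{and}\qquad\tfrac1N\big(v_j^{(m,l)}-v_i^{(m,l)}\big),$$

respectively. These vectors are the columns of the matrices $\frac1N\mathbf r_{\mathbb X_M}$ and $\frac1N\mathbf r_{\mathbb V_M}$ of [1]. For any pair of functions $\varphi=(\varphi^E,\varphi^A)$, stacking the forces (1.1) gives

$$
F\varphi:=\big(\mathbf f_\varphi(Y^{(m,l)})\big)_{m,l}=\sum_{s,p}\varphi^s(r_p)\,u_p^s. \tag{2.1}
$$

### 2.2. Learning interaction kernels

Fix kernels $K^E,K^A$ and constants $\sigma,\lambda^E,\lambda^A>0$. The accelerations are modeled by

$$
Z=F\phi+\epsilon,\qquad \phi^s\sim\mathcal{GP}\Big(0,\frac{\sigma^2K^s}{n\lambda^s}\Big),\qquad \epsilon\sim\mathcal N(0,\sigma^2I), \tag{2.2}
$$

where $\phi^E$, $\phi^A$ and $\epsilon$ are independent. Given observations $z\in\mathbb R^{dn}$, the estimator is the posterior mean

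$$\bar\phi^s(r)=\mathbb E[\phi^s(r)\mid Z=z].$$

We take the usual version given by Bayes' rule. Since the noise density is positive, bounded and continuous, this version is continuous in $z$, and $Z$ has a positive density. Almost sure identities between continuous functions of $Z$ therefore hold at every $z$.

## 3. Theoretical analysis

### 3.1. The Representer theorem

**Assumption 3.1.** The kernels $K^E,K^A$ are symmetric and positive semidefinite on $[0,R]^2$, and every $r_p$ lies in $[0,R]$.

The further assumptions of [1], that the kernels are continuous and bounded and that the true interactions lie in their RKHSs, will not be needed.

On $\mathcal H=\mathcal H_{K^E}\times\mathcal H_{K^A}$, define the regularized empirical risk

$$
\mathcal E(\varphi)=\frac1n|F\varphi-z|^2+\sum_s\lambda^s\|\varphi^s\|^2_{\mathcal H_{K^s}}. \tag{3.1}
$$

This is the functional $\mathcal E^{\lambda,M}$ of [1], whose data norm averages over agents as well as snapshots (see Section 1.4 and Appendix D there). Define also the positive semidefinite matrices

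$$G^s=\sum_{p,q}K^s(r_p,r_q)\,u_p^s(u_q^s)^{\top},\qquad G=\frac{G^E}{\lambda^E}+\frac{G^A}{\lambda^A}.$$

**Theorem 3.2 (Representer theorem).** *Under Assumption 3.1 and the model (2.2), for every $z\in\mathbb R^{dn}$, the posterior mean $\bar\phi=(\bar\phi^E,\bar\phi^A)$ belongs to $\mathcal H$ and is the unique minimizer of $\mathcal E$. Moreover,*

$$
\bar\phi^s=\sum_p c_p^sK^s_{r_p},\qquad c_p^s=\frac1{\lambda^s}\,u_p^s\cdot(G+nI)^{-1}z. \tag{3.2}
$$

The proof is in Appendix A. Both families of coefficients come from the same vector $(G+nI)^{-1}z$, which the proof identifies as the residual divided by $n$.

**Remark 3.3 (The coefficients in [1]).** In our notation, the arXiv version of [1] states

$$
c_p^s=u_p^s\cdot(K_{\mathbf f}+n\lambda^sI)^{-1}z, \tag{3.3}
$$

and its proof takes $K_{\mathbf f}=G^E+G^A$. If $\lambda^E=\lambda^A$, this is exactly (3.2). In general, $K_{\mathbf f}$ has to be replaced by $\lambda^sG$, that is, by

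$$G^E+\frac{\lambda^E}{\lambda^A}G^A\quad(s=E),\qquad\qquad \frac{\lambda^A}{\lambda^E}G^E+G^A\quad(s=A).$$

The reason is that the two priors carry different scale factors, which cannot both be taken out of the covariance of $F\phi$. Section 4 shows that (3.3) is false without this change. The other assertions of the theorem in [1] hold as stated.

### 3.2. Well-posedness

Now let the state $Y$ be random with law $\rho_Y$, and write $r_{ij}=|x_j-x_i|$. The norms used in [1, Section 3.2] are

$$
\begin{aligned}
\|\mathbf f_\varphi\|^2_{L^2(\rho_Y)}&=\frac1N\sum_i\mathbb E\,\big|[\mathbf f_\varphi(Y)]_i\big|^2,\\
\|\psi\|^2_{L^2(\tilde\rho_r^E)}&=\frac1{N(N-1)}\sum_{i\ne j}\mathbb E\big[\psi(r_{ij})^2|x_j-x_i|^2\big],\\
\|\psi\|^2_{L^2(\tilde\rho_r^A)}&=\frac1{N(N-1)}\sum_{i\ne j}\mathbb E\big[\psi(r_{ij})^2|v_j-v_i|^2\big].
\end{aligned}
$$

The second theorem of [1] shows that the force field determines each kernel stably in these norms.

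**Theorem 3.4 (Coercivity).** *Suppose that $x_1,\dots,x_N$ are i.i.d., that $v_1,\dots,v_N$ are i.i.d., and that the two families are independent. Then for all $\varphi^E\in L^2(\tilde\rho_r^E)$ and $\varphi^A\in L^2(\tilde\rho_r^A)$,*

$$
\|\mathbf f_\varphi\|^2_{L^2(\rho_Y)}\ge\frac{N-1}{N^2}\Big(\|\varphi^E\|^2_{L^2(\tilde\rho_r^E)}+\|\varphi^A\|^2_{L^2(\tilde\rho_r^A)}\Big).
$$

The proof is in Appendix B. The setting of [1], with compactly supported laws and continuous functions from the RKHSs, is a special case.

## 4. A numerical example

The following example can be checked in exact arithmetic. Take $d=M=L=1$ and $N=2$, with

$$x_1=v_1=0,\quad x_2=v_2=1,\quad z=(1,-1)^\top,\quad K^E=K^A\equiv1,\quad \lambda^E=\tfrac14,\quad\lambda^A=\tfrac12.$$

The elements of $\mathcal H$ are pairs of constants $(a,b)$, with component norms $|a|$ and $|b|$. Since $\sum_pu_p^s=z/2$, we have $F(a,b)=\frac{a+b}2z$, and so

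$$4\,\mathcal E(a,b)=(a+b-2)^2+a^2+2b^2.$$

The minimizer is $(\frac45,\frac25)$. Formula (3.2) gives this pair, because $G^E=G^A=zz^\top/4$ and $(G+2I)z=5z$.

In contrast, whenever $K_{\mathbf f}z=\mu z$, formula (3.3) gives the pair

$$\Big(\frac1{\mu+1/2},\ \frac1{\mu+1}\Big).$$

For $K_{\mathbf f}=G^E+G^A$ we have $\mu=1$, and the pair is $(\frac23,\frac12)$. Reading $K_{\mathbf f}$ as the covariance under the scaled priors does not help. That choice only changes $\mu$ to $3\sigma^2/2$, whereas the first coordinate requires $\mu=\frac34$ and the second requires $\mu=\frac32$.

## 5. Final remarks and future work

The proof of Theorem 3.2 uses the dynamics only through the linear form (2.1). It therefore applies to any finite number of kernels with independent priors, including the four kernels of the two-species model in [13]. Known masses and non-collective forces are covered by letting $z$ be the observed mass times acceleration minus the known force.

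The proof of Theorem 3.4 relies on extending the agents to an infinite exchangeable family. It does not settle the conjecture in [1] that coercivity holds for more general distributions.

## Appendix A. Proof of the Representer theorem

*Proof of Theorem 3.2.* Fix $s$ and $r$, and put $k=\frac1{n\lambda^s}\sum_pK^s(r_p,r)\,u_p^s$. By (2.1), (2.2) and independence,

$$
\mathbb E[\phi^s(r)\,Z]=\sigma^2k=\mathbb E[(k\cdot\epsilon)\,Z]. \tag{A.1}
$$

Thus $\phi^s(r)-k\cdot\epsilon$ is uncorrelated with $Z$. It is centered and jointly Gaussian with $Z$, so its posterior mean is zero. The posterior mean of $\epsilon=Z-F\phi$ is $z-F\bar\phi$, since (2.1) is a finite sum. Writing $w=(z-F\bar\phi)/n$, we obtain $\bar\phi^s(r)=n\,k\cdot w$. As $r$ was arbitrary,

$$
\lambda^s\bar\phi^s=\sum_p(u_p^s\cdot w)\,K^s_{r_p}. \tag{A.2}
$$

In particular, $\bar\phi\in\mathcal H$. For any $h\in\mathcal H$, (A.2) and the reproducing property give

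$$\sum_s\lambda^s\langle\bar\phi^s,h^s\rangle_{\mathcal H_{K^s}}=\sum_{s,p}(u_p^s\cdot w)\,h^s(r_p)=w\cdot Fh.$$

Since $F(\bar\phi+h)-z=Fh-nw$, the cross terms in $\mathcal E(\bar\phi+h)$ cancel, and

$$
\mathcal E(\bar\phi+h)=\mathcal E(\bar\phi)+\frac1n|Fh|^2+\sum_s\lambda^s\|h^s\|^2_{\mathcal H_{K^s}}.
$$

Hence $\bar\phi$ is the unique minimizer.

Finally, substituting (A.2) into (2.1) gives $F\bar\phi=Gw$, so $z=(G+nI)w$. The matrix $G+nI$ is positive definite. Thus $w=(G+nI)^{-1}z$, and (A.2) becomes (3.2). ∎

**Remark A.1.** In [1] the posterior mean is written as $\operatorname{Cov}(\phi^s(r),Z)\operatorname{Cov}(Z)^{-1}z$. The proof recovers this expression. Indeed, $\operatorname{Cov}(Z)=\frac{\sigma^2}n(G+nI)$, so by (A.1) it equals $n\,k\cdot w=\bar\phi^s(r)$.

## Appendix B. Proof of the coercivity condition

*Proof of Theorem 3.4.* Extend the positions and velocities to two independent infinite i.i.d. sequences. For $j\ge2$, put

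$$\xi_j=\varphi^E(r_{1j})(x_j-x_1)+\varphi^A(r_{1j})(v_j-v_1).$$

Both summands are square integrable by hypothesis. Exchanging $v_1$ and $v_j$ preserves the joint law, fixes the first summand and negates the second. The summands are therefore orthogonal in $L^2$, and

$$a:=\mathbb E|\xi_j|^2=\|\varphi^E\|^2_{L^2(\tilde\rho_r^E)}+\|\varphi^A\|^2_{L^2(\tilde\rho_r^A)}.$$

By symmetry, $b:=\mathbb E[\xi_j\cdot\xi_{j'}]$ is the same for all distinct $j,j'\ge2$. For every $J\ge1$,

$$0\le\mathbb E|\xi_2+\dots+\xi_{J+1}|^2=Ja+J(J-1)b.$$

Dividing by $J^2$ and letting $J\to\infty$ gives $b\ge0$. All agents contribute equally to the norm of $\mathbf f_\varphi$, so taking $J=N-1$ yields

$$N^2\|\mathbf f_\varphi\|^2_{L^2(\rho_Y)}=\mathbb E|\xi_2+\dots+\xi_N|^2\ge(N-1)a.\qquad∎$$
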